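\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\dl}{\underline{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bff}{\boldsymbol{f}}
\DeclareMathOperator{\sym}{sym}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]

\title{Conditioning of the Finite Volume Element Method for Anisotropic Diffusion Problems under a Square-Root Mesh Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear finite volume element discretization of Dirichlet diffusion problems is studied on conforming simplicial meshes in $d\ge2$ dimensions. The condition number bounds of Wang, Huang, and Li require a mesh size of the order of the smallest eigenvalue $\dl$ of the diffusion matrix. It is shown that order $\sqrt{\dl}$ suffices, given bounds on the second derivatives of the diffusion matrix and on the Lipschitz constant of its square root. Element size is measured here by a length that is comparable to the diameter under the maximum angle condition and is at most four times the circumradius for triangles. Under the new condition, the finite volume element and finite element condition numbers agree up to an explicit factor. The earlier bounds are recovered, sharpened in two dimensions, and extended to all eigenvalues of the symmetric part. The condition is optimal in the worst case, up to a constant depending on $d$: the stiffness matrix can be singular on a uniform mesh of step $\sqrt{\dl}$. It is also shown that no condition on the diameters alone can suffice, since the symmetric part can be indefinite on arbitrarily fine meshes for a fixed affine scalar coefficient.
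\end{abstract}

\section{Introduction}

The finite volume element method (FVEM) seeks a finite element (FE) function whose fluxes balance on each cell of a dual mesh. For linear elements and the barycentric dual mesh, its stiffness matrix $A_{FV}$ equals the FE matrix $A_{FE}$ when the diffusion matrix $\D$ is constant on each element \cite{BR,Ha,XZ}. For variable $\D$ the matrix is in general nonsymmetric. Its stability, accuracy, and preconditioning have been analyzed on regular meshes by treating it as an $O(h)$ perturbation of $A_{FE}$; e.g., see \cite{ELL,LSXZ,XZ}.

This approach meets two difficulties for anisotropic problems. The first comes from the diffusion matrix. The perturbation has to be absorbed by the smallest eigenvalue $\dl$ of $\D$, which leads to the requirement $h=O(\dl)$. The requirement is severe for strong anisotropy, and it cannot be avoided by a better estimate of the element matrices, because these do become indefinite at that scale (Example~\ref{ex:element}). The second difficulty comes from the mesh. The usual estimate of the perturbation relies on a trace inequality, whose constant grows with the aspect ratio of the element.

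Neither difficulty occurs for FE discretization. Following Fried \cite{Fr} and Bank and Scott \cite{BS}, Kamenski, Huang, and Xu \cite{KHX} bound the condition number of $A_{FE}$ on arbitrary meshes, with and without diagonal scaling. Kamenski and Huang \cite{KH} and Kamenski \cite{Ka} refine the estimate of the smallest eigenvalue, and Xu, Zhang, and Zikatanov \cite{XZZ} estimate all eigenvalues on quasi-uniform meshes. The work closest to ours is that of Wang, Huang, and Li \cite{WHL},\footnote{Statements and numbers quoted from \cite{WHL} refer to the arXiv text of February 2018. We have not compared it with the journal version.} who carry the bounds of \cite{KHX} over to FVEM. They define the condition number as the largest singular value divided by the smallest eigenvalue of the symmetric part. Their main result, Theorem~3.3, rests on the hypothesis
\begin{equation}\label{old}
H_h:=d^2\max_K\big(h_K|\D|_{1,\infty,K}+h_K^2|\D|_{2,\infty,K}\big)<\dl ,
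\end{equation}
where $h_K$ is the diameter of the element $K$.

The aim of the present paper is to determine how fine the mesh has to be for such bounds to hold. We replace \eqref{old} by a condition that is satisfied whenever
\begin{equation}\label{new}
9d^2\,r_K^2\,(L_K^2+M_K)<\dl\qquad\text{for all }K .
\end{equation}
Here $M_K$ bounds the second derivatives of $\D$, $L_K$ is the Lipschitz constant of a continuous factor $\Sigma$ with $\D=\Sigma\Sigma^T$, and $r_K$ is the effective element size defined in \eqref{rK}. One has $r_K\le Ch_K$ under the maximum angle condition, and also for meshes that are shape regular in the metric $\D^{-1}$. For $\D=\dl I+\boldsymbol b\boldsymbol b^T$ with a fixed smooth field $\boldsymbol b$ of varying direction, the required number of quasi-uniform elements thus drops from order $\dl^{-d}$ to order $\dl^{-d/2}$. The gain comes from a cancellation between elements: the harmful part of the perturbation is the divergence of a continuous skew-symmetric matrix field, and it vanishes on assembly.

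Under the new condition we bound the FVEM condition number from above and below by the FE one. We also obtain the bounds of \cite{WHL} for every eigenvalue of the symmetric part, with an average in place of a maximum in the two-dimensional logarithmic factor (Theorem~\ref{thm:main}). We then show that neither the power of $\dl$ nor the shape dependence of $r_K$ can be dispensed with. In particular, \eqref{old} is not sufficient on arbitrary meshes, so \cite[Theorem~3.3]{WHL} needs a restriction on element shape.

The discretization is described in \S\ref{sec:form}, and the stiffness matrix is estimated in \S\ref{sec:cond}. Optimality of the mesh condition is proved in \S\ref{sec:opt}. Two examples are worked out in \S\ref{sec:ex}, and \S\ref{sec:concl} contains the conclusions.

\section{Linear finite volume element formulation}\label{sec:form}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded polyhedral domain, and consider
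\[
-\nabla\cdot(\D\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Let $\Th$ be a conforming simplicial mesh with $N$ elements and $N_{vi}\ge1$ interior vertices. We assume that $\D$ is symmetric and continuous on $\overline\Omega$, belongs to $W^{2,\infty}(K)$ for each $K\in\Th$, and satisfies $\D\ge\dl I$ with $\dl>0$. We fix a factorization $\D=\Sigma\Sigma^T$, where $\Sigma$ is continuous, Lipschitz on each element, and possibly rectangular. The choice $\Sigma=\D^{1/2}$ is always available. Vector norms are Euclidean and matrix norms are spectral. The letters $c$ and $C$ denote positive constants that depend only on $d$.

Let $\phi_j$ be the linear basis function of the vertex $P_j$, let $\omega_j$ be its element patch, and let $U^h\subset H_0^1(\Omega)$ be the span of the interior basis functions. The barycentric dual element $K_j^*$ is the set where $\phi_j\ge\phi_i$ for all $i$. With $v_j=v(P_j)$, the FVEM and FE forms on $U^h\times U^h$ are
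\[
a_h(u,v)=-\sum_jv_j\int_{\partial K_j^*}\D\nabla u\cdot\bn\,ds,
\qquad a(u,v)=\int_\Omega\D\nabla u\cdot\nabla v\,dx .
\]
The stiffness matrices have the entries $a^{FV}_{ij}=a_h(\phi_j,\phi_i)$ and $a^{FE}_{ij}=a(\phi_j,\phi_i)$.

On a single element $K$ we number the vertices $P_0,\dots,P_d$ and denote the centroid by $x_K$. The dual elements $K_i^*$ and $K_j^*$ meet in $K$ along the dual face
\[
\Gamma_{ij}=\{x\in K:\ \phi_i(x)=\phi_j(x)\ge\phi_k(x)\text{ for all }k\}.
\]
Let $\bn_{ij}$ be its unit normal pointing into $K_j^*$. Then $a_h=\sum_Ka_{h,K}$ and $a=\sum_Ka_K$, where
\begin{equation}\label{local}
a_{h,K}(u,v)=\sum_{i<j}(v_j-v_i)\int_{\Gamma_{ij}}\D\nabla u\cdot\bn_{ij}\,ds,
\qquad a_K(u,v)=|K|\,\D_K\nabla u\cdot\nabla v ,
\end{equation}
and $\D_K$ is the average of $\D$ over $K$.

Fix an affine function $v$ on $K$. For a family of vectors $\boldsymbol z_{ij}$ we write
\[
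\langle\boldsymbol z_{ij}\rangle_K=\frac1{d+1}\sum_{j}\sum_{i\ne j}(v_j-v_i)\,\nabla\phi_j\cdot\boldsymbol z_{ij}.
\]
For a continuous vector field $\bg$ on $K$, with averages $\bg_{ij}$ over $\Gamma_{ij}$ and $\bg_K$ over $K$, we put
\[
E_K(\bg)=\langle\bg_{ij}-\bg_K\rangle_K,\qquad G_K(\bg)=\langle\bg(P_j)-\bg(P_i)\rangle_K .
\]

\begin{lem}\label{lem:local}
For affine functions $u$ and $v$ on $K$,
\begin{equation}\label{defect}
a_{h,K}(u,v)-a_K(u,v)=|K|\,E_K(\D\nabla u).
\end{equation}
Moreover, there is $\tau\in(0,\frac12]$, depending only on $d$, such that for every affine field $\bg$,
\begin{equation}\label{affine}
E_K(\bg)=\tau G_K(\bg)=\tau\sum_j\tilde v_j\,\nabla\phi_j\cdot\tilde\bg_j ,
\end{equation}
where $\tilde v_j=v_j-v(x_K)$ and $\tilde\bg_j=\bg(P_j)-\bg(x_K)$.
\end{lem}

\begin{proof}
The vector $|\Gamma_{ij}|\bn_{ij}$ is a positive multiple of $|K|(\nabla\phi_j-\nabla\phi_i)$. An affine map with matrix $F$ multiplies both vectors by $|\det F|F^{-T}$, so the multiple is a constant $c_0$ depending only on $d$. The face of $K$ opposite to $P_j$ has outward area vector $-d|K|\nabla\phi_j$, and for $i\neq j$ the fraction $1/d$ of it lies in $K_i^*$. The outward area vectors of $K_i^*\cap K$ sum to zero, so
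\[
c_0\sum_{j\ne i}(\nabla\phi_j-\nabla\phi_i)=\sum_{j\ne i}\nabla\phi_j .
\]
Since $\sum_j\nabla\phi_j=0$, we get $c_0=1/(d+1)$. With $\bg=\D\nabla u$, \eqref{local} now reads $a_{h,K}(u,v)=|K|\langle\bg_{ij}\rangle_K$. From $\sum_i(v_j-v_i)=(d+1)\tilde v_j$ we have $\langle\bg_K\rangle_K=\nabla v\cdot\bg_K$, and \eqref{defect} follows.

By affine invariance and symmetry, the centroid of $\Gamma_{ij}$ has two barycentric coordinates equal to a number $\alpha$ and the others equal to a number $\alpha'$, where $0\le\alpha'<\alpha\le\frac12$ depend only on $d$. With $\tau=\alpha-\alpha'$, this centroid is $x_K+\tau(P_i-x_K)+\tau(P_j-x_K)$. Hence $\bg_{ij}-\bg_K=\tau(\tilde\bg_j+\tilde\bg_i)$ for affine $\bg$. As $\sum_i\tilde v_i=0$ and $\sum_i\tilde\bg_i=0$,
\[
\sum_i(\tilde v_j-\tilde v_i)(\tilde\bg_j\pm\tilde\bg_i)=(d+1)\tilde v_j\tilde\bg_j\mp\sum_i\tilde v_i\tilde\bg_i .
\]
The last sum does not depend on $j$. It drops out on multiplying by $\nabla\phi_j$ and summing over $j$, which gives \eqref{affine}.
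\end{proof}

\section{Conditioning of the stiffness matrix}\label{sec:cond}

Write $\sym B=(B+B^T)/2$ and order eigenvalues increasingly. When $\sym B$ is positive definite, define
\[
\kappa_k(B)=\frac{\sigma_{\max}(B)}{\lambda_k(\sym B)},\qquad 1\le k\le N_{vi}.
\]
The condition number of \cite{WHL} is $\kappa=\kappa_1$.

The shape of a simplex will enter through
\[
\gamma(K)=\max\{|\xi|:\ |\xi\cdot(P_j-P_i)|\le|P_j-P_i|\text{ for all }i,j\}\ge1,
\qquad\rho(K)=\gamma(K)h_K .
\]
The number $\gamma(K)$ is the reciprocal cosine of the angle introduced by Jamet \cite{Ja}. By the maximum angle condition we mean a uniform bound on it. A triangle with largest angle $\theta$ and circumradius $R$ has $\gamma=1/\cos(\theta/2)$ and $\rho=4R\sin(\theta/2)\le4R$. (For the role of the circumradius in FE interpolation, see \cite{KT}.) A simplex with $d$ mutually orthogonal edges has $\gamma\le\sqrt d$, whatever its aspect ratio. If $w_K$ is the diameter of the inscribed ball, then
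\begin{equation}\label{inball}
\gamma(K)\le h_K/w_K ,
\end{equation}
because for an admissible $\xi$ the oscillation of $\xi\cdot x$ on $K$ lies between $|\xi|w_K$ and $h_K$.

The effective size of $K$ is
\begin{equation}\label{rK}
r_K=\min\big\{\rho(K),\ \|\D_K\|^{1/2}\rho(\widetilde K)\big\},\qquad\widetilde K=\D_K^{-1/2}K .
\end{equation}
From \eqref{inball} and $\|\D_K\|^{1/2}w_{\widetilde K}\le h_K$ we get $r_K\le(h_{\widetilde K}/w_{\widetilde K})^2h_K$. Thus $r_K/h_K$ is bounded also for meshes that are shape regular in the metric $\D^{-1}$.

Let $L_K$ be the Lipschitz constant of $\Sigma$ on $K$. Let $M_K$ be the essential supremum of $\|\partial_\xi\partial_\zeta\D\|$ over $K$ and over unit vectors $\xi,\zeta$. With $\mu_K=\lambda_{\min}(\D_K)\ge\dl$, define
\begin{equation}\label{delta}
\delta_h=3d\max_{K\in\Th}r_K\Big(\frac{L_K^2+M_K}{\mu_K}\Big)^{1/2}.
\end{equation}
Our mesh condition is $\delta_h<1$, and it follows from \eqref{new}. When it holds, we set $\Theta_h=(1+\delta_h)/(1-\delta_h)$.

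\begin{lem}\label{lem:lip}
If $\bw_0,\dots,\bw_d\in\R^d$ satisfy $|\bw_j-\bw_k|\le\Lambda|P_j-P_k|$ for all $j,k$, then
\begin{equation}\label{div}
\Big|\sum_j\nabla\phi_j\cdot\bw_j\Big|\le d\,\gamma(K)\Lambda .
\end{equation}
If $\bg$ has Lipschitz constant $\Lambda$ on $K$, then
\begin{equation}\label{EG}
\max\{|E_K(\bg)|,|G_K(\bg)|\}\le2d\,\rho(K)\Lambda|\nabla v| .
\end{equation}
\end{lem}

\begin{proof}
By the definition of $\gamma(K)$, each component of $\sum_j\bw_j\phi_j$ has a gradient of length at most $\gamma(K)\Lambda$. Taking the divergence gives \eqref{div}.

For $E_K$, put $\bw_j=\sum_{i\ne j}(v_j-v_i)(\bg_{ij}-\bg_K)$. For $j\ne k$,
\[
\bw_j-\bw_k=2(v_j-v_k)(\bg_{jk}-\bg_K)
+\sum_{i\ne j,k}\big[(v_j-v_k)(\bg_{ij}-\bg_K)+(v_k-v_i)(\bg_{ij}-\bg_{ik})\big].
\]
Clearly $|\bg_{ij}-\bg_K|\le\Lambda h_K$. The affine map $x\mapsto x+(\phi_j(x)-\phi_k(x))(P_k-P_j)$ exchanges $P_j$ and $P_k$ and fixes the other vertices. It sends $\Gamma_{ij}$ onto $\Gamma_{ik}$ and moves each point of $K$ by at most $|P_j-P_k|$. Hence $|\bg_{ij}-\bg_{ik}|\le\Lambda|P_j-P_k|$, and
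\[
|\bw_j-\bw_k|\le2d\,\Lambda h_K|\nabla v|\,|P_j-P_k| .
\]
Since $E_K(\bg)=\frac1{d+1}\sum_j\nabla\phi_j\cdot\bw_j$, its bound follows from \eqref{div}.

The number $G_K(\bg)$ is the average over $i$ of $\sum_j\nabla\phi_j\cdot\bff_i(P_j)$, where $\bff_i=(v-v_i)(\bg-\bg(P_i))$. Each $\bff_i$ has Lipschitz constant at most $2\Lambda h_K|\nabla v|$ on $K$, so \eqref{div} applies again.
\end{proof}

The next lemma is the cancellation between elements. It uses the classical fact that the divergence of a skew-symmetric matrix field is orthogonal to gradients. We write $\Sigma_j=\Sigma(P_j)$.

\begin{lem}\label{lem:cancel}
Let $Z_{ij}=\Sigma_j\Sigma_i^T-\Sigma_i\Sigma_j^T$. For all $u,v\in U^h$,
\[
\sum_{K\in\Th}|K|\,\langle Z_{ij}\nabla u\rangle_K=0 .
\]
\end{lem}

\begin{proof}
The matrix $(v_j-v_i)Z_{ij}$ is skew-symmetric and is unchanged when $i$ and $j$ are exchanged. Summing over all edges $\{P_i,P_j\}$ of the mesh, define
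\[
W=\sum_{\{i,j\}}(v_j-v_i)Z_{ij}\,\phi_i\phi_j .
\]
This field is skew-symmetric, continuous, and piecewise quadratic, so its entries belong to $H^1(\Omega)$. For $\varphi\in C_c^\infty(\Omega)$,
\[
\sum_{p,q}\int_\Omega\partial_pW_{pq}\,\partial_q\varphi\,dx
=-\sum_{p,q}\int_\Omega W_{pq}\,\partial_p\partial_q\varphi\,dx=0 .
\]
By density the left side vanishes also for $\varphi=u$. Since $\int_K\nabla(\phi_i\phi_j)\,dx=\frac{|K|}{d+1}(\nabla\phi_i+\nabla\phi_j)$, the contribution of $K$ to it is $|K|\langle Z_{ij}\nabla u\rangle_K$.
\end{proof}

\begin{lem}\label{lem:compare}
If $\delta_h<1$, then
\begin{equation}\label{compare}
|a_h(u,v)-a(u,v)|\le\delta_h\,a(u,u)^{1/2}a(v,v)^{1/2}\qquad\text{for all }u,v\in U^h .
\end{equation}
\end{lem}

\begin{proof}
Put $\bg=\D\nabla u$ on each element. We have the factorization
\[
\D(P_j)-\D(P_i)+Z_{ij}=(\Sigma_j-\Sigma_i)(\Sigma_j+\Sigma_i)^T .
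\]
Together with \eqref{defect} and Lemma~\ref{lem:cancel}, it gives $a_h(u,v)-a(u,v)=\sum_K|K|R_K$, where
\begin{equation}\label{RK}
R_K=\big[E_K(\bg)-\tau G_K(\bg)\big]
+\tau\big\langle(\Sigma_j-\Sigma_i)(\Sigma_j+\Sigma_i)^T\nabla u\big\rangle_K .
\end{equation}
Fix $K$ and write $h,\rho,L,M,\mu$ for its parameters. Let $|\xi|_K=(\xi^T\D_K\xi)^{1/2}$.

By \eqref{affine}, the first term of \eqref{RK} is unchanged if we subtract from $\bg$ its linear Taylor polynomial at $x_K$. The remainder has Lipschitz constant at most $hM|\nabla u|$. By \eqref{EG} and $\tau\le\frac12$, the first term is therefore at most $3d\rho hM|\nabla u||\nabla v|$ in absolute value.

The second term is $\tau$ times the average over $i$ of $\sum_j\nabla\phi_j\cdot\bff_i(P_j)$, where now
\[
\bff_i(x)=(v(x)-v_i)\,\big(\Sigma(x)-\Sigma_i\big)\,\big[(\Sigma(x)+\Sigma_i)^T\nabla u\big].
\]
The mean of $|\Sigma^T\nabla u|^2$ over $K$ is $|\nabla u|_K^2$. Hence $|\Sigma^T\nabla u|\le|\nabla u|_K$ at some point of $K$, and $|\Sigma^T\nabla u|\le|\nabla u|_K+hL|\nabla u|$ on all of $K$. The three factors of $\bff_i$ are thus bounded by
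\[
h|\nabla v|,\qquad hL,\qquad2(|\nabla u|_K+hL|\nabla u|),
\]
and their Lipschitz constants are at most $|\nabla v|$, $L$, and $L|\nabla u|$. So $\bff_i$ has Lipschitz constant at most $hL|\nabla v|(4|\nabla u|_K+5hL|\nabla u|)$. Applying \eqref{div} and adding the two estimates, we find
\[
|R_K|\le2d\rho L\,|\nabla u|_K|\nabla v|+3d\rho h(L^2+M)\,|\nabla u||\nabla v| .
\]
Since $h\le\rho$ and $|\xi|\le\mu^{-1/2}|\xi|_K$, it follows that
\begin{equation}\label{eta}
|R_K|\le(2d\eta+3d\eta^2)\,|\nabla u|_K|\nabla v|_K,\qquad\eta=\rho\Big(\frac{L^2+M}{\mu}\Big)^{1/2}.
\end{equation}

The derivation of \eqref{eta} involves only the element $K$. Apply it after the change of variables $\tilde x=\D_K^{-1/2}x$, with $\widetilde\Sigma(\tilde x)=\D_K^{-1/2}\Sigma(x)$. Gradients are multiplied by $\D_K^{1/2}$, and averages over $K$ and $\Gamma_{ij}$ become averages over their images. Hence $R_K$, $|\nabla u|_K$, and $|\nabla v|_K$ do not change. The new parameters satisfy
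\[
\tilde\mu=1,\qquad\widetilde L^2+\widetilde M\le\|\D_K\|\,(L^2+M)/\mu .
\]
Therefore \eqref{eta} holds with $\|\D_K\|^{1/2}\rho(\widetilde K)$ in place of $\rho$, and hence with $r_K$. Then $\eta\le\delta_h/(3d)$, and
\[
2d\eta+3d\eta^2\le\frac23\delta_h+\frac{\delta_h^2}{3d}\le\delta_h .
\]
Summation over $K$ and the Cauchy--Schwarz inequality give \eqref{compare}.
\end{proof}

Let $X$ be a real nonsingular matrix, $B=X^TA_{FV}X$, and $B_0=X^TA_{FE}X$. In matrix form, \eqref{compare} says that
\begin{equation}\label{relative}
\|B_0^{-1/2}(B-B_0)B_0^{-1/2}\|\le\delta_h .
\end{equation}
In particular,
\begin{equation}\label{matrix}
\|B-B_0\|\le\delta_h\|B_0\|,\qquad(1-\delta_h)B_0\le\sym B\le(1+\delta_h)B_0 .
\end{equation}
Denote diagonal parts by a superscript $D$. The Jacobi scaling $S=(A_{FV}^D)^{1/2}$ is then well defined, and
\begin{equation}\label{diag}
(1-\delta_h)A_{FE}^D\le S^2\le(1+\delta_h)A_{FE}^D .
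\end{equation}

\subsection{Largest singular value of the stiffness matrix}

Let $F_K'$ be the Jacobian matrix of an affine map from the equilateral simplex of unit volume onto $K$, and put
\[
\beta_K=\|(F_K')^{-1}\D_K(F_K')^{-T}\| .
\]

\begin{thm}\label{thm:max}
If $\delta_h<1$, then
\[
\sigma_{\max}(A_{FV})\le C(1+\delta_h)\max_j\sum_{K\in\omega_j}|K|\beta_K,
\qquad\sigma_{\max}(S^{-1}A_{FV}S^{-1})\le(d+1)\Theta_h .
\]
\end{thm}

\begin{proof}
As in \cite{KHX}, the Cauchy--Schwarz inequality on each element and a change of variables to the reference simplex give
\begin{equation}\label{FEmax}
A_{FE}\le(d+1)A_{FE}^D,\qquad a_{jj}^{FE}\le C\sum_{K\in\omega_j}|K|\beta_K .
\end{equation}
Use the first inequality of \eqref{matrix} with $X=I$, and then with $X=S^{-1}$ together with \eqref{diag}.
\end{proof}

\subsection{Eigenvalues of $(A_{FV}+A_{FV}^T)/2$}

For a positive piecewise constant function $V$ with mean $\overline V$ over $\Omega$, let
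\[
\mathcal G(V)=\begin{cases}
\int_\Omega V\ln(e+V/\overline V)\,dx,&d=2,\\[2pt]
\big(\int_\Omega V^{d/2}\,dx\big)^{2/d},&d\ge3 .
\end{cases}
\]
Note that $\mathcal G(sV)=s\mathcal G(V)$ for $s>0$. We use the following known counting estimate. If $\int_\Omega|\nabla u|^2<\int_\Omega Vu^2$ for all nonzero $u$ in a $k$-dimensional subspace of $H_0^1(\Omega)$, then
\begin{equation}\label{count}
k^{2/d}\le C\,\mathcal G(V).
\end{equation}
For $d\ge3$ this is the Cwikel--Lieb--Rozenblum inequality \cite[Theorem~XIII.12]{RS}. For $d=2$, a theorem of Solomyak \cite{So}, with the domain-independent constant of Frank and Laptev \cite[Theorem~1.1]{FL}, states that
\[
k\le C\sup\Big\{\int_\Omega|\varphi|V\,dx:\ \int_\Omega(e^{|\varphi|}-1-|\varphi|)\,dx\le|\Omega|\Big\}.
\]
Young's inequality $|\varphi|s\le e^{|\varphi|}-1-|\varphi|+s\ln(1+s)$, with $s=V/\overline V$, bounds the supremum by $2\mathcal G(V)$.

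The use of a piecewise constant density below follows \cite{Fr,KH}. Let $V_1$ and $V_2$ take the values $1/|K|$ and $\beta_K$ on $K$, respectively.

\begin{thm}\label{thm:min}
If $\delta_h<1$, then for $1\le k\le N_{vi}$,
\[
\lambda_k(\sym A_{FV})\ge\frac{c\,(1-\delta_h)\,\dl\,k^{2/d}}{\mathcal G(V_1)},
\qquad
\lambda_k\big(\sym(S^{-1}A_{FV}S^{-1})\big)\ge\frac{c\,\dl\,k^{2/d}}{\Theta_h\,\mathcal G(V_2)} .
\]
\end{thm}

\begin{proof}
Let $Y$ be the diagonal matrix with entries $\int_{\omega_j}V\,dx$, and let $\boldsymbol u$ be the vector of nodal values of $u\in U^h$. Since $(d+1)(d+2)\int_Ku^2\ge|K|\sum_{P_j\in K}u_j^2$, we have
\[
\boldsymbol u^TY\boldsymbol u\le(d+1)(d+2)\int_\Omega Vu^2\,dx .
\]
Put $\lambda=\lambda_k(Y^{-1/2}A_{FE}Y^{-1/2})$. On some $k$-dimensional subspace of $U^h$,
\[
\dl\int_\Omega|\nabla u|^2\,dx\le a(u,u)\le\lambda\,\boldsymbol u^TY\boldsymbol u
\le\lambda(d+1)(d+2)\int_\Omega Vu^2\,dx .
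\]
Applying \eqref{count} to $2\lambda(d+1)(d+2)V/\dl$ gives $\lambda\ge c\,\dl\,k^{2/d}/\mathcal G(V)$.

For $V=V_1$ we have $I\le Y$. For $V=V_2$ we have $S^2\le C(1+\delta_h)Y$, by \eqref{diag} and \eqref{FEmax}. The min--max principle and \eqref{matrix} yield both bounds.
\end{proof}

\subsection{Condition number of the stiffness matrix}

Let $|\overline K|=|\Omega|/N$ and $\overline\beta=|\Omega|^{-1}\sum_K|K|\beta_K$.

\begin{thm}\label{thm:main}
Let $\D$ and $\Th$ be as in \S\ref{sec:form}, and assume that the number $\delta_h$ in \eqref{delta} is less than $1$. Then $\sym A_{FV}$ is positive definite. For every real nonsingular $X$ and $1\le k\le N_{vi}$,
\begin{equation}\label{twosided}
\Theta_h^{-1}\kappa_k(X^TA_{FE}X)\le\kappa_k(X^TA_{FV}X)\le\Theta_h\,\kappa_k(X^TA_{FE}X).
\end{equation}
Moreover, with $C$ depending only on $d$,
\begin{align}
\kappa_k(A_{FV})\le{}&C\,\Theta_h\Big(\frac Nk\Big)^{\frac2d}
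\bigg(\frac{|\overline K|^{\frac{2-d}d}}{\dl}\max_j\sum_{K\in\omega_j}|K|\beta_K\bigg)\notag\\
&\times\begin{cases}
\displaystyle\frac1N\sum_K\ln\Big(e+\frac{|\overline K|}{|K|}\Big),&d=2,\\[12pt]
\displaystyle\bigg(\frac1N\sum_K\Big(\frac{|\overline K|}{|K|}\Big)^{\frac{d-2}2}\bigg)^{\frac2d},&d\ge3,
\end{cases}\label{cond1}\\
\kappa_k(S^{-1}A_{FV}S^{-1})\le{}&\frac{C\,\Theta_h^2}{\dl}\Big(\frac Nk\Big)^{\frac2d}
\times\begin{cases}
\displaystyle\frac1N\sum_K|K|\beta_K\ln\Big(e+\frac{\beta_K}{\overline\beta}\Big),&d=2,\\[12pt]
\displaystyle\bigg(\frac1N\sum_K|K|\beta_K^{d/2}\bigg)^{\frac2d},&d\ge3 .
\end{cases}\label{cond2}
\end{align}
\end{thm}

\begin{proof}
Positive definiteness and \eqref{twosided} follow from \eqref{matrix} and the min--max principle. For \eqref{cond1} and \eqref{cond2}, combine Theorems~\ref{thm:max} and \ref{thm:min} and write out $\mathcal G(V_1)$ and $\mathcal G(V_2)$.
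\end{proof}

For $k=1$, \eqref{cond1} and \eqref{cond2} have the geometric factors of \cite[Theorem~3.3]{WHL}, except that for $d=2$ the largest logarithm is replaced by an average. The dependence on the maximal number of neighbors of a vertex has also disappeared. By \eqref{twosided} and \eqref{diag}, the refined FE bounds of \cite{KH,Ka} pass to FVEM as well, at the cost of a factor $\Theta_h$, or $\Theta_h^2$ with Jacobi scaling.

\begin{rem}
To compare the hypotheses, take $\Sigma=\D^{1/2}$. Differentiating $\Sigma^2=\D$ gives $\partial\Sigma=\int_0^\infty e^{-s\Sigma}(\partial\D)e^{-s\Sigma}ds$, so $\|\partial\Sigma\|\le\|\partial\D\|/(2\sqrt{\dl})$. If $r_K\le qh_K$ for all $K$ and $H_h\le\dl$, it follows that
\[
\delta_h\le Cq\,(H_h/\dl)^{1/2}.
\]
On such meshes, \eqref{old} thus implies our condition up to a constant depending on $d$ and $q$. The converse fails by an unbounded factor; see Example~\ref{ex:circle}.

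Suppose next that $\D$ extends to a positive semidefinite $C^2$ field on $\R^d$ with second derivatives bounded by $M$. Then $\D^{1/2}$ has Lipschitz constant at most $C\sqrt M$; see \cite{PS} and \cite[Theorem~5.2.3]{SV}. In this case $\delta_h<1$ holds as soon as $M\max_Kr_K^2\le c\,\dl$, with no condition on the first derivatives of $\D$.
\end{rem}

\begin{rem}
Suppose that $\D$ is only Lipschitz on each element, with constant $\Lambda_K$, and may jump across faces. Then \eqref{defect} and \eqref{EG} give \eqref{compare} with $2d\max_K\rho(K)\Lambda_K/\mu_K$ in place of $\delta_h$. If this number is less than $1$, Theorem~\ref{thm:main} holds with the same replacement.
\end{rem}

The ratio $\kappa$ is used in \cite{WHL} because of the GMRES estimate in \cite{EES}, which guarantees a fixed reduction of the residual in $O(\kappa^2)$ steps. The estimate in \cite{BGT} lowers this to $O(\kappa)$. Since \eqref{relative} also controls the skew-symmetric part, more is true for FVEM.

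\begin{cor}
Let $\delta_h<1$ and $B=X^TA_{FV}X$ with $X$ real and nonsingular. The residuals of unrestarted GMRES for $B$ satisfy
\[
|\boldsymbol r^{(n)}|\le3\exp\Big(-\frac n9\,\kappa(B)^{-1/(2-\delta_h)}\Big)\,|\boldsymbol r^{(0)}| .
\]
\end{cor}

\begin{proof}
Normalize so that $\|B\|=1$. Put $m=1/\kappa(B)$, $\alpha=\pi\delta_h/2$, and $\nu=1/(2-\delta_h)$. If $m=1$ then $B=I$, so assume $m<1$. By \eqref{relative} and $\arcsin\delta_h\le\alpha$, the numerical range of $B$ lies in the compact convex set
\[
\mathcal E=\{z\in\mathbb C:\ |\arg z|\le\alpha,\ \operatorname{Re}z\ge m,\ |z|\le1\}.
\]
Let $g$ be the Green function of its complement with pole at infinity. For any compact convex set that contains the numerical range and omits $0$, Beckermann \cite{Be} proves that $|\boldsymbol r^{(n)}|\le3e^{-ng(0)}|\boldsymbol r^{(0)}|$.

Since $\mathcal E$ lies in the unit disk, $g\ge\ln2$ on $|z|=2$. The sector $\{0<|z|<2,\ |\arg(-z)|<\pi-\alpha\}$ does not meet $\mathcal E$. The harmonic function $(\ln2)\operatorname{Re}[(-z/2)^\nu]$ vanishes on its straight sides and is at most $\ln2$ on its arc. The maximum principle gives $g(-m)\ge(\ln2)(m/2)^\nu\ge m^\nu/3$. Harnack's inequality in the disk $|z+m|<2m$ then gives $g(0)\ge g(-m)/3\ge m^\nu/9$.
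\end{proof}

For a fixed smooth $\D$ and quasi-uniform meshes, $\delta_h=O(h)$ and $\kappa(A_{FV})=O(h^{-2})$. A fixed reduction then takes $O(N^{1/d})$ steps, the same order as in the standard conjugate gradient bound for $A_{FE}$.

\section{Optimality of the mesh condition}\label{sec:opt}

Both constructions in this section use the Kuhn subdivision of a grid of boxes. Each box is cut into the $d!$ simplices spanned by the monotone edge paths from its lowest corner to its highest. Every such simplex has an edge in each coordinate direction, so $\gamma\le\sqrt d$.

\subsection{Dependence on the diffusion matrix}

\begin{thm}\label{thm:singular}
Let $d\ge2$ and $\Omega=(-1,1)^d$. There are a Lipschitz matrix field $\Sigma_0$ with $\D_0=\Sigma_0\Sigma_0^T\in W^{2,\infty}(\R^d)$ and a sequence $t\to0$ with the following property. On the uniform Kuhn mesh of step $t$, the matrix $A_{FV}$ for $\D=t^2I+\D_0$ is singular.
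\end{thm}

\begin{proof}
Consider first the Kuhn mesh of step $1$, and let $\phi$ be the basis function of the origin. Let $\Gamma=\Gamma_{ij}$ be a dual face, with normal $\bn_\Gamma$, in an element $K$ of the patch of the origin. Since $d\ge2$, the function $\phi_j-\phi_i$ is not constant on the face of $K$ opposite to the origin. Hence $\bn_\Gamma$ and $\nabla\phi|_K$ are linearly independent, and there is a vector $\boldsymbol b_\Gamma$ with
\[
\boldsymbol b_\Gamma\cdot\bn_\Gamma=1,\qquad\boldsymbol b_\Gamma\cdot\nabla\phi|_K=-\bn_\Gamma\cdot\nabla\phi|_K .
\]
Choose a smooth function $\chi_\Gamma$, compactly supported in the interior of $K$ and vanishing on all other dual faces, with $\int_\Gamma\chi_\Gamma^2\,ds=|\Gamma|$. Let $\widehat\Sigma$ be the matrix with columns $\chi_\Gamma\boldsymbol b_\Gamma$. For every dual face $\Gamma$ in the patch,
\begin{equation}\label{noflux}
\int_\Gamma(I+\widehat\Sigma\widehat\Sigma^T)\nabla\phi\cdot\bn_\Gamma\,ds=0 .
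\end{equation}

These faces and the support of $\widehat\Sigma$ form a compact set that omits the origin. It lies in an annulus $\{r_0<|x|<mr_0\}$ with an integer $m\ge2$. Define
\[
\Sigma_0(x)=\sum_{n\ge1}m^{-n}\widehat\Sigma(m^nx).
\]
The terms are supported in disjoint annuli. Hence $\Sigma_0$ is Lipschitz, and
$\D_0(x)=\sum_nm^{-2n}(\widehat\Sigma\widehat\Sigma^T)(m^nx)$ belongs to $W^{2,\infty}(\R^d)$.

Now take the mesh of step $t=m^{-n}$. On the dual faces in the patch of the origin, $\D(x)=t^2(I+\widehat\Sigma\widehat\Sigma^T)(x/t)$. By \eqref{local} and \eqref{noflux}, the column of $A_{FV}$ belonging to the origin is zero.
\end{proof}

In this construction $\dl=t^2$ and $r_K\le dt$. For $\Sigma=[\,tI,\ \Sigma_0\,]$, the numbers $L_K$ and $M_K$ are bounded independently of $t$, so $\delta_h\le C$. Thus the exponent $\frac12$ in $h=O(\dl^{1/2})$ cannot be lowered, and the threshold $1$ for $\delta_h$ cannot be raised beyond a constant depending on $d$.

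\subsection{Dependence on the element shape}

\begin{thm}\label{thm:flat}
Let $d\ge2$ and $\Omega=(0,1)^d$. There is a sequence of meshes with $\max_Kh_K\to0$ and $\max_K\rho(K)\le C$, on each of which the following statements hold.
\begin{enumerate}
\item[(a)] For $\D=(1+x_1)I$, the matrix $\sym A_{FV}$ has a negative eigenvalue.
\item[(b)] There is $s_*\in(0,1)$ such that $\sym A_{FV}$ is positive definite for $\D=(1+sx_1)I$ with $0\le s<s_*$, and both $\kappa(A_{FV})$ and $\kappa(S^{-1}A_{FV}S^{-1})$ tend to infinity as $s\uparrow s_*$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p=1+sx_1$ with $0\le s\le1$, and let $I_h$ be the nodal interpolation operator. On an element $K$, the function $(p-p(x_K))(v-v(x_K))$ differs from $pv$ by an affine function, and its gradient has mean zero. For $\D=pI$, Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{scalar}
a_{h,K}(u,v)=\int_Kp\,\nabla u\cdot\nabla v\,dx+\tau\int_K\nabla u\cdot\nabla\big(I_h(pv)-pv\big)\,dx .
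\end{equation}
For an interior vertex, $I_h(p\phi_j)=p(P_j)\phi_j$ and $\int_\Omega\phi_j\nabla\phi_j\,dx=0$. Hence
\begin{equation}\label{scalardiag}
a_{jj}^{FV}=\int_\Omega\big((1-\tau)p+\tau p(P_j)\big)|\nabla\phi_j|^2\,dx ,
\end{equation}
and the weight in this integral lies between $1$ and $2$.

\emph{The meshes.} Let $t=1/n$, where $n$ is a multiple of $4$. Let $\epsilon=t^2/m$, where the positive integer $m$ will be fixed below. Divide $\Omega$ into boxes with sides $t,\dots,t,\epsilon$, and call their Kuhn simplices $T$ macroelements. Split each $T$ at its centroid into $d+1$ elements. The basis function $\psi_T$ of the centroid is $d+1$ times the smallest barycentric coordinate of $T$. Since $T$ has an edge of length $\epsilon$, one of these coordinates has a gradient of length at least $1/\epsilon$. Consequently,
\[
J_T:=\int_T|\nabla\psi_T|^2\,dx\ge|T|/\epsilon^2 .
\]

\emph{Proof of (a).} Take $s=1$. Fix $U\in C_c^\infty(\Omega)$ with $U=x_1$ on $Q=[\frac14,\frac34]^d$, which is a union of macroelements. Let $\ell\in U^h$ be the linear interpolant of $U$ on the macroelements. Then $|\nabla\ell|\le\sqrt d\,\|\nabla U\|_\infty$. On $T$, the function $I_h(p\ell)$ differs from the linear interpolant $I_T(p\ell)$ by a multiple of $\psi_T$, and $\int_T\nabla\psi_T\,dx=0$. By \eqref{scalar}, $a_h(\ell,\ell)$ therefore has the same value as on the unsplit mesh. On that mesh $\rho(T)\le d$, so \eqref{defect} and \eqref{EG} give
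\[
a_h(\ell,\ell)\le C_1,
\]
with $C_1$ independent of $m$ and $n$.

Let $T\subset Q$. There $p\ell=x_1+x_1^2$, and $I_h(p\ell)=I_T(p\ell)-\vartheta_T\psi_T$, where $\vartheta_T$ is the variance of $x_1$ over the vertices of $T$. At these vertices $x_1$ takes two values a distance $t$ apart, so $\vartheta_T\ge t^2/(d+1)^2$. Both $\psi_T$ and $I_h(p\psi_T)-p\psi_T$ vanish on $\partial T$. Integration by parts in \eqref{scalar} gives
\begin{align*}
a_h(\ell,\psi_T)&=-\int_T\psi_T\,dx\le0,\\
a_h(\psi_T,\ell)&=-(1-2\tau)\int_T\psi_T\,dx-\tau\vartheta_TJ_T\le-\tau\vartheta_TJ_T .
\end{align*}
Also $a_h(\psi_T,\psi_T)\le2J_T$ by \eqref{scalardiag}, and $a_h(\psi_T,\psi_{T'})=0$ for $T\ne T'$. For $u=\ell+\frac\tau4\sum_{T\subset Q}\vartheta_T\psi_T$ we obtain
\[
a_h(u,u)\le C_1-\frac{\tau^2}8\sum_{T\subset Q}\vartheta_T^2J_T
\le C_1-\frac{\tau^2|Q|}{8(d+1)^4}\,m^2 .
\]
Fix $m$, depending only on $d$, so that the right side is negative. This proves (a) for every $n$.

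Each element is a translate of the image under $\operatorname{diag}(t,\dots,t,\epsilon)$ of one of finitely many fixed simplices. Hence $h_K\le\sqrt d\,t$ and $w_K\ge c\epsilon$, and \eqref{inball} gives $\rho(K)\le Ct^2/\epsilon=Cm$.

\emph{Proof of (b).} On a fixed mesh, $\lambda_1(\sym A_{FV})$ is continuous in $s$. It is positive at $s=0$, where $A_{FV}=A_{FE}$, and negative at $s=1$. Let $s_*$ be its first zero. By \eqref{scalardiag}, the diagonal entries stay between two positive numbers. Thus, with or without scaling, the numerator of $\kappa$ stays away from zero while the denominator tends to zero as $s\uparrow s_*$.
\end{proof}

For these meshes and coefficients, $\dl=1$ and $H_h\to0$ uniformly in $s$, so \eqref{old} eventually holds. On each sufficiently fine mesh of the sequence, the upper bounds in \cite[Theorem~3.3]{WHL} stay bounded as $s\uparrow s_*$. Hence Lemma~3.3 and Theorems~3.2 and 3.3 of \cite{WHL} do not hold for arbitrary meshes when $d\ge2$. The step that requires shape regularity is the use of the trace theorem in the proof of \cite[Lemma~3.2]{WHL}.

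\section{Examples}\label{sec:ex}

The following two-dimensional examples are computed by hand. In both, $\dl=\varepsilon$.

\begin{exam}\label{ex:element}
Let $\D=\varepsilon I+\boldsymbol b\boldsymbol b^T$ with $\boldsymbol b=(1,x_1)^T$, and let $K$ have the vertices $(0,0)$, $(h,0)$, $(0,h)$. For $u=x_2$ the flux is $(x_1,\varepsilon+x_1^2)^T$. In two dimensions $\tau=\frac14$, so Lemmas~\ref{lem:local} and \ref{lem:lip} give
\[
a_{h,K}(u,u)=|K|\Big(\varepsilon-\frac h{12}+O(h^2)\Big).
\]
The element form thus takes negative values when $\varepsilon\ll h\ll1$. Nevertheless, on a uniform mesh of such triangles, Theorem~\ref{thm:main} shows that the assembled form is positive definite for $h\le c\sqrt\varepsilon$.
\end{exam}

\begin{exam}\label{ex:circle}
Consider diffusion along circles,
\[
\D=\varepsilon I+\boldsymbol b\boldsymbol b^T,\qquad\boldsymbol b=(-x_2,x_1)^T .
\]
Let $\Omega$ be a regular hexagon of unit side centered at the origin, with the equilateral mesh of side $h$. For $\Sigma=[\sqrt\varepsilon I,\ \boldsymbol b]$ we have $L_K=1$, $M_K=2$, and $\rho(K)=2h/\sqrt3$. Hence $\delta_h\le12h/\sqrt\varepsilon$, and Theorem~\ref{thm:main} applies for $h<\sqrt\varepsilon/12$. In contrast, $H_h\ge4h$, so \eqref{old} requires $h<\varepsilon/4$.

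To see where positivity is lost, we compute the diagonal entry at the origin. By rotational symmetry it suffices to take the triangle with vertices $P_0=0$ and $P_{1,2}=(H,\mp h/2)$, where $H=\sqrt3h/2$. The term $\varepsilon I$ contributes $\varepsilon/\sqrt3$. The term $\boldsymbol b\boldsymbol b^T$ contributes $H^{-1}\int x_2\,x\cdot dx$, taken along the broken line from $P_1/2$ through the centroid to $P_2/2$. At distance $s\in[0,H/3]$ from either end of this line, $|x|^2=h^2/4+s^2$ and $|x_2|=\frac h4(1-3s/H)$. The contribution is therefore
\[
-\frac2H\int_0^{H/3}\frac h4\Big(1-\frac{3s}H\Big)s\,ds=-\frac{hH}{108}.
\]
Summing over the six triangles gives
\[
a_{00}^{FV}=2\sqrt3\,\Big(\varepsilon-\frac{h^2}{72}\Big).
\]
So $\sym A_{FV}$ is positive definite for $h<\sqrt\varepsilon/12$ and is not for $h\ge\sqrt{72\varepsilon}$.
\end{exam}

\section{Conclusions}\label{sec:concl}

For continuous, elementwise $W^{2,\infty}$ diffusion matrices in $d\ge2$ dimensions, the condition $\delta_h<1$ makes the linear FVEM form a relative perturbation of size $\delta_h$ of the FE form in the energy norm. The two stiffness matrices then have the same condition number up to the factor $\Theta_h$, and the bounds \eqref{cond1} and \eqref{cond2} hold. With $L_K$ and $M_K$ bounded, the condition asks for an effective element size of order $\sqrt{\dl}$, where \cite{WHL} asks for a diameter of order $\dl$.

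Theorems~\ref{thm:singular} and \ref{thm:flat} show that the square root is the best possible power and that the effective size cannot be replaced by the diameter. These are worst-case statements. A particular mesh may violate the condition and still give a well-conditioned matrix, and the constant $3d$ in \eqref{delta} has not been optimized.

\end{document}
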